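# Node numbering in the Hamiltonian p-median problem: a cube-root barrier for the multi-cut formulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how far the linear programming bound of the PQR formulation for the asymmetric Hamiltonian $p$-median problem can be improved by renumbering the $n$ nodes. The numbering matters because the formulation takes the lowest-numbered node of each circuit as its depot. We consider non-negative costs that satisfy the triangle inequality, and values of $p$ no smaller than the number of circuits in an optimal assignment. The benchmark is the set partitioning bound, which in this range equals the bound of a compact three-index formulation. A random numbering can lose a factor of order $n$ against this benchmark. For infinitely many $n$, we construct instances on which the benchmark is exact and *every* numbering loses a factor $\Omega(n^{1/3})$. This remains true after adding multi-cut inequalities for sets of depots and the constraints of the node-depot assignment formulation. Conversely, we describe a polynomial-time algorithm that always finds a numbering losing a factor $O(\min\{\sqrt p,n^{1/3}\}\log^{5/2}n)$. The exponent $1/3$ is therefore exact.

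**Keywords:** Combinatorial optimization; Hamiltonian $p$-median; multi-cut inequalities; symmetry breaking; worst-case analysis.

## 1 Introduction

In the asymmetric *Hamiltonian $p$-median problem* (HpMP), the $n$ nodes of a directed graph must be partitioned into $p$ circuits of least total cost. The problem was introduced by Branco & Coelho (1990), who gave a set partitioning formulation. Further models and exact algorithms, mostly for symmetric costs, are due to Gollowitzer et al. (2014), Erdoğan et al. (2016), Marzouk et al. (2016), Barbato et al. (2023) and Barbato & Gouveia (2024). Pereira & Soares (2022) give an approximation algorithm for a symmetric metric case.

Our starting point is the PQR formulation of Bektaş et al. (2019). It has $O(n^2)$ variables, designates an acting depot in each circuit, and adapts the multi-cut inequalities of Bektaş et al. (2017) to keep the depots in different circuits. Following an idea from graph coloring (see Campêlo et al. 2004), the depot is required to be the lowest-numbered node of its circuit.

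Bektaş et al. (2019) observe that this rule raises the linear programming (LP) bound on asymmetric instances. The gains they report occur when $p$ exceeds the number $p'$ of circuits in an optimal assignment. In their experiments the PQR bound is then close to that of PQRz$^+$, a model with $O(n^3)$ variables, and they ask whether that model yields a generalization of the multi-cut inequalities.

The numbering is not part of the problem data, so it can be chosen to suit the costs. We determine, up to a polylogarithmic factor, what this choice can achieve in the worst case. For metric costs and $p\ge p'$, we measure the PQR bound against the set partitioning bound, which we show to equal the PQRz$^+$ bound. The results are as follows.

1. No numbering loses more than a factor $2p+1$, and a random numbering can lose a factor $\Omega(n)$ (Propositions 2 and 4).
2. There are instances on which PQRz$^+$ has no integrality gap, while every numbering loses a factor $\Omega(n^{1/3})$ (Proposition 6). This persists when the multi-cut inequalities are generalized to sets of depots and combined with the x-v model of Bektaş et al. (2019).
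3. A numbering that loses a factor $O(\min\{\sqrt p,n^{1/3}\}\log^{5/2}n)$ can be found in polynomial time (Proposition 11).

The effect of the input order on symmetry-breaking formulations has been examined computationally for other problems (see, e.g., Jans & Desrosiers 2013). We know of no earlier worst-case analysis of it for the HpMP.

Two known tools enter the proofs. The lower bound uses the monotone expanders of Bourgain & Yehudayoff (2013). The upper bound uses region growing for feedback sets (Leighton & Rao 1999, Seymour 1995). That technique gives an order with few backward arcs for one given weighting of the arcs. Here the LP chooses its solution after the numbering has been fixed, so we need one order that is good for all circuits at once. Constructing it is the main step of the upper bound.

Section 2 states the formulations and the benchmark. Section 3 presents the lower bounds, Section 4 constructs the numbering, and Section 5 concludes.

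## 2 Formulations and a benchmark for their bounds

Let $G=(V,A)$ be a complete directed graph on $n$ nodes, and let $p\le n/2$. Two-node circuits are allowed. A *cover* is a set of circuits that contains each node exactly once. Costs are *metric*, meaning that $c_{ij}\ge0$, $c_{ii}=0$ and $c_{ik}\le c_{ij}+c_{jk}$. They need not be symmetric.

For a vector $w$ indexed by arcs, $w(S,T)$ is its sum over the arcs from $S$ to $T$, where $S$ and $T$ may overlap. We write $c(C)$ for the cost of a circuit and $c(x)=\sum c_{ij}x_{ij}$.

The optimal value of the HpMP is denoted by $\mathrm{OPT}$. We fix an optimal assignment, that is, a cheapest cover with any number of circuits. Its cost is $\mathrm{AP}$ and it has $p'$ circuits.

### 2.1 The PQR formulation under a given numbering

A *numbering* is a bijection $\sigma:V\to\{1,\dots,n\}$. Let $V_i=\{j:\sigma(j)>\sigma(i)\}$. The non-negative variables $p_{ij}$, $q_{ij}$ and $r_{ij}$ represent arcs that leave a depot, enter a depot, and join two clients, respectively. The variable $y_i$ indicates that $i$ is a depot. With $x_{ij}=p_{ij}+q_{ij}+r_{ij}$, the LP relaxation minimizes $c(x)$ subject to

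$$x(i,V)=x(V,i)=1\qquad\forall i\in V\tag{1}$$

$$y_i=p(i,V)=q(V,i)\qquad\forall i\in V\tag{2}$$

$$y(V)=p\tag{3}$$

$$p(V,S)+r(S',S)\ge1-\min\{p(i,S'),q(S',i)\}\qquad\forall\text{ partitions }(S',S)\text{ of }V,\ i\in S\tag{4}$$

$$p(V,S)+r(S',S)\ge1\qquad\forall\text{ partitions }(S',S)\text{ of }V:|S|>p\tag{5}$$

$$p_{ij}=q_{ji}=0\qquad\forall i,j:\sigma(i)>\sigma(j)\tag{6}$$

$$q(S',i)+r(S',S)+p(i,S)\ge y_i\qquad\forall i\in V,\ \forall\text{ partitions }(S',S)\text{ of }V_i.\tag{7}$$

These are the constraints that Bektaş et al. (2019) use for asymmetric instances, with (7) being their restricted multi-cut inequalities. We denote the optimal value by $\mathrm{LP}_\sigma$.

### 2.2 Strengthening the PQR formulation

Our lower bounds hold for a stronger model. For a non-empty set $I\subseteq V$ with lowest-numbered node $i$, consider

$$q(S',I)+r(S',S)+p(I,S)\ge y(I)\qquad\forall\text{ partitions }(S',S)\text{ of }V_i.\tag{8}$$

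These inequalities contain (7), and are modeled on the generalized multi-cut inequalities of Bektaş et al. (2017).

To see that they are valid, define an *$I$-path* as a path or circuit that leaves $I$ by a $p$-arc, continues by $r$-arcs within $V_i$, and returns to $I$ by a $q$-arc. Either its first inner node is in $S$, or its last inner node is in $S'$, or it has an $r$-arc from $S'$ to $S$. Thus every $I$-path has an arc counted in (8). In an integer solution, the circuits of the depots in $I$ are disjoint $I$-paths.

We also add variables $v_k^j$, indicating that node $j$ is assigned to depot $k$, with $v_S^j=\sum_{k\in S}v_k^j$ and

$$v_k^k=y_k,\quad v_V^j=1,\quad0\le v_k^j\le y_k,\quad v_k^j=0\text{ if }\sigma(j)<\sigma(k)\qquad\forall j,k\in V\tag{9}$$

$$v_S^i+x_{ij}\le v_S^j+1\qquad\forall(i,j)\in A,\ S\subseteq V\tag{10}$$

$$x(S',S)\ge\sum_{k\in S'}\max_{i\in S}v_k^i\qquad\forall\text{ partitions }(S',S)\text{ of }V:S\ne\emptyset.\tag{11}$$

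These constraints contain the x-v model, which Bektaş et al. (2019) adapt from Erdoğan et al. (2016). They also contain all the generalized cut constraints (55) of Bektaş et al. (2019). If $\mathrm{LP}^+_\sigma$ is the optimal value subject to (1)–(11), then

$$\mathrm{AP}\le\mathrm{LP}_\sigma\le\mathrm{LP}^+_\sigma\le\mathrm{OPT}.$$

### 2.3 The set partitioning bound

A *fractional cover* gives the circuits weights $\lambda_C\ge0$ with $\sum_{C\ni i}\lambda_C=1$ for every node $i$. The set partitioning bound $\mathrm{SP}$ is the least cost of a fractional cover of total weight $p$.

If $p\ge p'$, then every fractional cover of total weight *at least* $p$ costs at least $\mathrm{SP}$. Indeed, it costs at least $\mathrm{AP}$, so a suitable convex combination with the optimal assignment has total weight $p$ and no greater cost.

The LP relaxation of PQRz$^+$ consists of (1)–(4) and a non-negative circulation $z^k$ for each node $k$, subject to

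$$z^k(k,V)=y_k,\qquad z^k_{kj}\le p_{kj},\qquad z^k_{jk}\le q_{jk},\qquad\sum_{k\ne i,j}z^k_{ij}\le r_{ij}.$$

**Proposition 1.** *If $p\ge p'$, the LP bound of PQRz$^+$ equals $\mathrm{SP}$.*

*Proof.* Take a fractional cover of total weight $p$. Choose a depot in each circuit and add up the corresponding incidence vectors with weights $\lambda_C$. Only (4) needs checking. Let $C$ be a circuit through $i\in S$. If $C$ has a client in $S$, the first such client after the depot is entered by an arc counted in $p(V,S)+r(S',S)$. Otherwise $i$ is the depot, and $C$ contributes to both $p(i,S')$ and $q(S',i)$. Summing over $C\ni i$ gives (4).

Conversely, any LP solution satisfies $\sum_kz^k\le x$. Decompose each $z^k$, and the circulation $x-\sum_kz^k$, into circuits. Those obtained from $z^k$ have total weight at least $y_k$. The result is a fractional cover of cost $c(x)$ and total weight at least $p$. □

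We use $\mathrm{SP}$ as the benchmark because parity alone can make its ratio to $\mathrm{OPT}$ zero. For example, take two triples of nodes, with cost 0 inside each triple and cost 1 between them. For $p=3$ we have $\mathrm{SP}=0<\mathrm{OPT}$. The instances of Section 3 avoid this effect, since they have $\mathrm{SP}=\mathrm{OPT}$.

Let $\rho_i=\min_{j\ne i}(c_{ij}+c_{ji})$, and sort these values as $\rho_{(1)}\le\dots\le\rho_{(n)}$. By the triangle inequality, every circuit through $i$ costs at least $\rho_i$.

**Proposition 2.** *For metric costs and $p\ge p'$,*

$$\mathrm{SP}\le\mathrm{AP}+\sum_{t=1}^{2p}\rho_{(t)}\le(2p+1)\,\mathrm{AP}.$$

*Proof.* We build an undirected graph $F$ in which an edge $\{i,j\}$ has length $c_{ij}+c_{ji}$. For each of the $2p$ nodes $i$ with the smallest values $\rho_i$, insert an edge of length $\rho_i$ at $i$. Let $N$ be the set of ends of these edges.

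Now consider each circuit $C$ of the optimal assignment. If it has at least two nodes outside $N$, shortcut it to those nodes and give the resulting circuit weight 1. If it has exactly one, join that node in $F$ to another node of $C$. This edge has length at most $c(C)$.

Each component $K$ of $F$ has at least two nodes. Doubling a spanning tree and shortcutting gives a cyclic order of $K$ whose length is at most twice that of the tree. Give weight $1/2$ to the two-node circuit on each of the $|K|$ consecutive pairs, counting the same pair twice if $|K|=2$.

We obtain a fractional cover of total weight at least $|N|/2\ge p$ and cost at most $\mathrm{AP}+\sum_{t\le2p}\rho_{(t)}$. The second inequality follows from $\rho_i\le\mathrm{AP}$. □

## 3 Instances on which the formulation is weak

We first describe a circuit that the relaxation can count many times. We then construct costs for which such circuits are cheap under every numbering.

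### 3.1 Fractional solutions from zigzags

Given $\sigma$, a *zigzag* is a circuit $(u_1,h_1,u_2,h_2,\dots,u_s,h_s)$ in which all the nodes $u_t$ have lower numbers than all the nodes $h_t$.

**Proposition 3.** *Let $s\ge3$ be odd. Suppose that a cover of metric cost $\Gamma$ consists of $g\ge2$ zigzags with $2s$ nodes each and $f$ other circuits. If $p=f+g(s+1)/2$, then $\mathrm{LP}^+_\sigma\le3\Gamma/2$.*

*Proof.* Call the $f$ other circuits *ordinary*. Give them their integer values, with the lowest-numbered node as the depot.

In each zigzag, take indices modulo $s$ and rotate them so that $u_1$ has the lowest number. Set

$$p_{u_th_t}=q_{h_{t-1}u_t}=r_{h_{t-1}h_t}=\tfrac12\qquad(t=1,\dots,s).$$

Give the arc $(u_t,u_{t+1})$ the value $1/2$, as a $p$-arc if $t=1$, as a $q$-arc if $t=s$, and as an $r$-arc otherwise. Then $y_{u_1}=1$, $y_{u_t}=1/2$ for $t\ne1$, and $y_{h_t}=0$. Set $v^{u_t}_{u_t}=v^{u_t}_{u_1}=1/2$ for $t\ne1$, and $v^j_{u_1}=1$ for every other node $j$ of the zigzag. All remaining variables are zero.

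On a zigzag, $x$ is half the sum of three circuits: the zigzag itself, the $u$-circuit $(u_1,\dots,u_s)$, and the $h$-circuit $(h_1,\dots,h_s)$. The last two are shortcuts of the first, so $c(x)\le3\Gamma/2$. Constraints (1)–(3), (6) and (9) hold by construction.

*Constraints (4) and (5).* Let $\phi(S)=p(V,S)+r(S',S)$. The circuits of the cover contribute to $\phi(S)$ as follows.

- An ordinary circuit with a client in $S$ contributes at least 1.
- A zigzag with some $h_t\in S$ contributes at least 1. If all the $h_t$ are in $S$, the $p$-arcs give $s/2$. Otherwise, choose $t$ with $h_t\in S$ and $h_{t-1}\notin S$, and count the two arcs entering $h_t$.
- A zigzag with $u_t\in S$ for some $t\ge2$ contributes at least $1/2$, through the arc $(u_{t-1},u_t)$ for the least such $t$.

Both constraints hold if $\phi(S)\ge1$, so suppose that $\phi(S)<1$. Then $S$ consists of nodes with $y=1$ and of nodes $u_t$, $t\ge2$, from at most one zigzag. Hence $|S|\le f+g+s-1\le p$, which proves (5).

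For (4), let $i\in S$. If $i$ is the depot of an ordinary circuit, the right-hand side is zero. If $i$ is in a zigzag, the right-hand side is at most $1/2$, because all the $h_t$ are in $S'$. Then either $\phi(S)\ge1/2$, or $i=u_1$ is the only node of its zigzag in $S$ and the right-hand side is zero.

*Constraints (7) and (8).* Given $I$, take the following $I$-paths:

- each ordinary circuit whose depot is in $I$, with weight 1;
- each $u$-circuit with $u_1\in I$, with weight $1/2$;
- for each $u_t\in I$, the path $(u_t,h_t,h_{t+1},\dots,h_{t'-1},u_{t'})$ with weight $1/2$, where $u_{t'}$ is the next member of $I$ on the $u$-circuit, possibly $u_t$ itself.

These paths are arc-disjoint and their weights add up to $y(I)$. Each of their arcs has a value equal to the weight of its path. Since each path has an arc counted in (8), that inequality holds.

*Constraints (10).* The cases $x_{ij}\in\{0,1\}$ are immediate. If $x_{ij}=1/2$, then $v^i$ and $v^j$ both put weight at least $1/2$ on the same node $u_1$. Thus $v^i_S-v^j_S\le1/2$.

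*Constraints (11).* A node contributes to the right-hand side only if it is the lowest-numbered node of a circuit of the cover that meets both $S$ and $S'$. It then contributes at most 1. It suffices to show that every such circuit contributes at least 1 to $x(S',S)$, which is clear for an ordinary circuit. For a zigzag, if the partition splits the $u$-circuit or the $h$-circuit, then that circuit and the zigzag each contribute at least $1/2$. Otherwise the partition separates the $u_t$ from the $h_t$, and the zigzag contributes $s/2$. □

### 3.2 Random numberings

Let $V=\{1,\dots,n\}$, with $c_{ij}=0$ for $i<j$ and $c_{ij}=1$ for $i>j$. These costs are metric. Every circuit costs at least 1, with equality if it visits its nodes in increasing order. Therefore $p'=1$ and $\mathrm{SP}=\mathrm{OPT}=p$.

**Proposition 4.** *For these costs and $5\le p\le n/20$, a uniformly random numbering gives $\mathrm{LP}^+_\sigma\le6$ with probability tending to 1 as $n\to\infty$.*

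*Proof.* Count the pairs $(2t-1,2t)$ with $\sigma(2t-1)\le n/2<\sigma(2t)$. This count has mean $(1+o(1))n/8$ and variance $O(n)$, so it is at least $n/10$ with probability tending to 1.

Choose $f\in\{1,2\}$ so that $s=p-1-f$ is odd. Form two zigzags from $s$ such pairs each, and form $f$ circuits from the other nodes. Visiting each circuit in increasing order gives a cover of cost at most 4, and Proposition 3 applies. □

This instance is easy to repair. If $\sigma(i)=i$, then every $q$-arc allowed by (6) costs 1, and $\mathrm{LP}_\sigma=p$. The next instance admits no such repair.

### 3.3 An instance that defeats every numbering

We use the following theorem of Bourgain & Yehudayoff (2013); see also Theorem 1 of Dujmović et al. (2016).

> There are constants $d\in\mathbb N$ and $\gamma>0$ such that, for infinitely many $m$, there exist strictly increasing partial maps $\psi_1,\dots,\psi_d$ from $\{1,\dots,m\}$ to itself with $|\bigcup_a\psi_a(X)|\ge(1+\gamma)|X|$ whenever $|X|\le m/2$.

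Fix a large such $m$, and let $L=\lceil\sqrt m\,\rceil$. A *rail* is a sequence of $m$ nodes, in positions $1,\dots,m$. The instance has a central rail $R_0$, and rails $R_{a,b}$ for $1\le a\le d$ and $1\le b<L$. Write $R_{a,0}=R_{a,L}=R_0$. There are $f=1+d(L-1)$ rails and $n=fm=\Theta(L^3)$ nodes.

For $0\le b<L$, the rails $R_{a,b}$ and $R_{a,b+1}$ are joined by a *link*, which is a set of node pairs called *rungs*.

- If $b<L-1$, a rung joins the two nodes in position $t$, for every $t$.
- If $b=L-1$, a rung joins position $t$ of $R_{a,L-1}$ to position $\psi_a(t)$ of $R_0$, whenever $\psi_a(t)$ is defined.

Since the maps are increasing, the rungs of a link appear in the same order on its two rails. In the terminology of Dujmović et al. (2016), this is a track layout of a subdivided expander.

Define an auxiliary directed graph with two kinds of arcs. There is an arc of length 0 from each node to every later node of its rail. For each two rungs $e<e'$ of a link, there is an arc of length 1 from each end of $e$ to the end of $e'$ on the other rail. Let $c_{ij}$ be the minimum of $L$ and the distance from $i$ to $j$ in this graph. These costs are metric.

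**Proposition 5.** *Every circuit of this instance costs at least $L$.*

*Proof.* Otherwise the auxiliary graph has a non-empty closed walk of length less than $L$. Choose one of least length. It uses some link, because arcs of length 0 only move forward along a rail.

Viewed as vertices and edges, the rails and links form $d$ cycles of length $L$ with one common vertex. The links used by the walk therefore form a tree. Let $R$ be a leaf of this tree and $R'$ its neighbor.

At some point the walk enters $R$ from $R'$, going from a rung $e_1$ to a rung $e_2>e_1$. After possibly moving forward on $R$, it returns to $R'$, going from a rung $e_3\ge e_2$ to a rung $e_4>e_3$. As $e_4>e_1$, this part of the walk can be replaced by one arc of length 0 on $R'$. This contradicts the choice of the walk. □

We can now state the lower bound.

**Proposition 6.** *For infinitely many $n$, there is a metric instance with $p=\Theta(n^{2/3})$, $p>p'$ and $\mathrm{SP}=\mathrm{OPT}$, such that*

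$$\mathrm{OPT}=\Omega(n^{1/3})\cdot\max_\sigma\mathrm{LP}^+_\sigma.$$

*Proof.* Take the costs above and any numbering $\sigma$. Let $X$ be the set of positions of the $\lfloor m/2\rfloor$ lowest-numbered nodes of $R_0$. Call a node of $V$ *low* if its number is at most the largest number of these nodes, and *high* otherwise. Call a rung between $R_{a,b}$ and $R_{a,b+1}$ *good* if its end on $R_{a,b}$ is low and its other end is high.

By expansion, at least $\gamma\lfloor m/2\rfloor$ pairs $(a,t)$ have $t\in X$ and $\psi_a(t)$ defined and outside $X$. For each such pair, follow the $L$ rungs from position $t$ of $R_0$, through $R_{a,1},\dots,R_{a,L-1}$, to position $\psi_a(t)$ of $R_0$. This chain starts low and ends high, so it contains a good rung. Different pairs give different rungs.

Discard the rungs with an end in position 1 or 2, of which there are at most $4dL$. Each node is on at most $2d$ rungs, so a greedy choice leaves at least

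$$\frac{\gamma\lfloor m/2\rfloor-4dL}{4d}\ge\beta L^2$$

pairwise disjoint good rungs. Here $\beta\in(0,1]$ depends only on $d$ and $\gamma$, provided that $m$ is large.

Let $s$ be the largest odd integer not exceeding $\beta L/(4d)$, and set

$$p=f+L(s+1)/2=\Theta(L^2).$$

Neither $s$ nor $p$ depends on $\sigma$.

Within each of the $dL$ links, divide the chosen rungs into groups of $2s$, discarding any remainder. This gives at least $\beta L^2/(2s)-dL\ge L$ groups, of which we keep exactly $L$.

For a group $e_1<\dots<e_{2s}$, let $u_t$ be the low end of $e_{2t-1}$ and $h_t$ the high end of $e_{2t}$. Then $(u_1,h_1,\dots,u_s,h_s)$ is a zigzag. Its closing arc costs at most $L$ and its other arcs cost at most 1, so its cost is at most $2L$.

Each rail has at least two nodes outside these zigzags. Its remaining nodes, taken in rail order, form a circuit of cost at most $L$. We have a cover with $L$ zigzags and $f$ other circuits, of cost at most $(d+2)L^2$. Proposition 3 gives

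$$\mathrm{LP}^+_\sigma\le\tfrac32(d+2)L^2.$$

On the other hand, Proposition 5 gives $\mathrm{SP}\ge pL$. Cutting the rails into $p$ pieces of at least two nodes gives a feasible solution of cost $pL$. Hence $\mathrm{SP}=\mathrm{OPT}=pL=\Theta(L^3)$, and the ratio is $\Omega(L)=\Omega(n^{1/3})$. Finally, $p'L\le\mathrm{AP}\le fL$, so $p'\le f<p$. □

The zero costs are not essential. Adding $1/n$ to every arc preserves the triangle inequality and adds 1 to every bound.

## 4 Constructing a good numbering

This section shows that Proposition 6 is tight up to a polylogarithmic factor. Only constraints (1)–(3) and (6) are used. Throughout, $\ell=\lceil\log_2n\rceil$.

### 4.1 Backward arcs

An arc $(i,j)$ is *backward* if $\sigma(i)>\sigma(j)$. For $W\subseteq V$, let $B_\sigma(W)$ be the set of backward arcs with at least one end in $W$.

**Proposition 7.** *Every non-negative solution of (1)–(3) and (6) satisfies*

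$$x(B_\sigma(W))\ge p-|V\setminus W|/2\qquad\forall W\subseteq V.$$

*Proof.* Let $N=V\setminus W$. By (1) and (2), $q(N,N)\le|N|-y(N)$. Since $y(N)=q(N,N)+q(W,N)$, we obtain $2y(N)\le|N|+q(W,N)$. Thus

$$p=y(N)+q(V,W)\le|N|/2+q(W,N)+q(V,W).$$

By (6), $q$ is positive only on backward arcs. □

We therefore look for numberings under which a large value of $x(B_\sigma(W))$ is expensive. We give two, both for the case where $\rho_i\ge1$ for all $i\in W$. Every circuit that meets $W$ then costs at least 1. For $\delta>0$, let $H_\delta$ be the directed graph on $V$ whose arcs are those of cost at most $\delta$ with an end in $W$.

### 4.2 A numbering based on a feedback node set

The next statement is a standard consequence of region growing (Leighton & Rao 1999), and Seymour (1995) gives a sharper bound. We include the short proof.

**Proposition 8.** *Let $H$ be a directed graph on $n'\le n$ nodes in which every circuit has at least $g$ arcs. A set of at most $4n'\ell^2/g$ nodes that meets every circuit can be found in polynomial time.*

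*Proof.* If $g\le4\ell^2$, take all the nodes. Otherwise let $h=\lceil g/4\rceil$, so that $h\ge\ell$ and $2h<g$.

Given a set $U$ of at least two nodes, initially all of them, choose $i\in U$. In $H[U]$, consider the nodes reachable from $i$ within $h$ arcs and the nodes that reach $i$ within $h$ arcs. These two balls share only $i$, so one of them has at most $(|U|+1)/2$ nodes. Let $U_0\subseteq\dots\subseteq U_h$ be the balls of radii $0,\dots,h$ in that direction. For some $t<h$,

$$|U_{t+1}|\le2^{\ell/h}|U_t|\le(1+\ell/h)|U_t|.$$

Delete $U_{t+1}\setminus U_t$, and pay for it by charging $\ell/h$ to each node of $U_t$. Every remaining circuit of $H[U]$ lies in $U_t$ or in $U\setminus U_{t+1}$, and we recurse on both sets.

Whenever a node is charged, the value $|U|-1$ for its set is at least halved. Each node is therefore charged at most $\ell$ times, and at most $n'\ell^2/h$ nodes are deleted. □

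**Proposition 9.** *Suppose that $\rho_i\ge1$ for all $i\in W$, and let $\delta>0$. One can find in polynomial time a numbering such that every $x\ge0$ satisfying (1) has*

$$x(B_\sigma(W))\le4\delta n\ell^2+c(x)/\delta.$$

*Proof.* Every circuit of $H_\delta$ has at least $1/\delta$ arcs. Proposition 8 gives a set $Z$ of at most $4\delta n\ell^2$ nodes that meets them all. Number $Z$ first, and then the other nodes in a topological order of $H_\delta-Z$. Each arc of $B_\sigma(W)$ has its head in $Z$ or costs more than $\delta$. □

### 4.3 A numbering based on the assignment relaxation

The bound of Proposition 9 is weak when $p$ is small compared with $n$. The second numbering depends on $n$ only through $\ell$.

**Proposition 10.** *Suppose that the costs are metric, $W\ne\emptyset$, and $\rho_i\ge1$ for all $i\in W$. One can find in polynomial time a numbering such that every circuit $C$ has $O(\ell^5\,\mathrm{AP})\cdot c(C)$ arcs in $B_\sigma(W)$.*

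*Proof.* We cover $W$ by sets called cells, such that the cheap arcs inside a cell form no circuit and no circuit enters cells too often. Write $k=\mathrm{AP}\ge1$ and $\varepsilon=1/(8\ell^2)$.

*Step 1: segments.* At most $k$ circuits of the optimal assignment meet $W$. Traverse each of them from an arbitrary node, and let $\pi(w)$ be the cost accumulated on reaching $w\in W$. Group the nodes of $W$ on each circuit according to $\lfloor3\pi(w)/\varepsilon\rfloor$. We call these groups, ordered by the traversal, *segments*.

There are $K\le3k/\varepsilon+k\le4k/\varepsilon$ segments. If $w$ precedes $w'$ in a segment, then

$$c_{ww'}\le\pi(w')-\pi(w)\le\varepsilon/3.\tag{12}$$

For $U\subseteq V$ and a segment that meets $U$, take the difference between the largest and smallest values of $\pi$ on their intersection. Let $\operatorname{span}(U)$ be the sum of these differences over the segments. Then $\operatorname{span}(V)\le k$.

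Call $U$ *thin* if $\operatorname{span}(U)\le\varepsilon/12$. Set $\delta=\varepsilon/(24K)$ and $H=H_\delta$.

*Step 2: if $U$ is thin, then $H[U]$ is acyclic, and $c_{ij}\le\varepsilon/6$ whenever $H[U]$ has a path from $i$ to $j$.*

Form $H'$ from $H[U]$ by adding the arc $(w,w')$ whenever $w,w'\in U$ and $w$ precedes $w'$ in a segment. Suppose that $H'$ has a circuit, and take one with the fewest arcs. If it contains such nodes $w$ and $w'$, then by minimality it uses the arc $(w,w')$. Hence it meets each segment in at most one node or in a single such arc.

By (12), these arcs cost at most $\operatorname{span}(U)$ in total. Every other arc of the circuit belongs to $H$, so it enters or leaves a segment. There are at most $2K$ such arcs. The circuit therefore costs at most

$$\varepsilon/12+2K\delta=\varepsilon/6<1,$$

which is impossible because it meets $W$.

Thus $H'$ is acyclic, and its paths visit the nodes of each segment in order. The same count then applies to a path from $i$ to $j$ in $H'$ with the fewest arcs. It gives $c_{ij}\le\varepsilon/6$.

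*Step 3: classes.* Apply Proposition 8 to the graph on $W$ formed by the arcs of cost at most $\varepsilon$. Its circuits have at least $1/\varepsilon$ arcs, so at least half of its nodes induce an acyclic subgraph. Order these nodes topologically, remove them, and repeat. This partitions $W$ into at most $\ell+1$ ordered *classes*, with

$$c_{a'a}>\varepsilon\quad\text{whenever }a\text{ precedes }a'\text{ in a class}.\tag{13}$$

*Step 4: cells.* Fix a class. For an interval $P$ of its order, let

$$D(P)=\{i\in V:\ c_{ai}\le\varepsilon/3\text{ and }c_{ib}\le\varepsilon/3\text{ for some }a,b\in P\}.$$

Then $P\subseteq D(P)$. If the interval $P$ lies entirely before the interval $P'$, then (13) and the triangle inequality give

$$c_{i'i}>\varepsilon/3\qquad\forall i\in D(P),\ i'\in D(P').\tag{14}$$

In particular, $D(P)$ and $D(P')$ are disjoint. By (12), the nodes of $D(P)$ precede those of $D(P')$ in every segment. Consequently, for any family of disjoint intervals $P$, the spans of the sets $D(P)$ add up to at most $k$.

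Since $\rho_a\ge1$, the set $D(\{a\})=\{a\}$ is thin. We can therefore split the class greedily into consecutive intervals $P_1,\dots,P_M$, each as long as possible subject to $D(P_t)$ being thin. No set $D(P_t\cup P_{t+1})$ is thin. It follows that $\lfloor M/2\rfloor\le12k/\varepsilon$, so $M\le25k/\varepsilon$.

The *cell* $Q_t$ consists of $P_t$ and all nodes on paths of $H[D(P_t)]$ that start and end in $P_t$. By Step 2, $H[Q_t]$ is acyclic. We claim that

$$\text{a path of }H\text{ of cost at most }\varepsilon/6\text{ with both ends in }Q_t\text{ lies in }Q_t.\tag{15}$$

Extend the given path at both ends, within $H[D(P_t)]$, to a walk from some $a\in P_t$ to some $b\in P_t$. By Step 2, every node $i$ of the given path has $c_{ai}\le\varepsilon/6+\varepsilon/6$, and likewise $c_{ib}\le\varepsilon/3$. The whole walk thus lies in the acyclic graph $H[D(P_t)]$, and is a path. This proves (15).

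*Step 5: counting entries into cells.* Let $C$ be a circuit in which every arc has an end in $W$, so that $c(C)\ge1$. Traverse $C$ and group its nodes by accumulated cost, in ranges of width $\varepsilon/6$. This splits $C$ into at most $7c(C)/\varepsilon$ subpaths of cost at most $\varepsilon/6$, joined by equally many arcs.

Consider the cells of one class. By (14), the indices of the cells visited by a subpath never decrease. At most $M$ arcs of the subpath enter a cell that it has not yet visited.

Every other entry ends an excursion that left the same cell. By (15), this excursion has an arc outside $H$, which must cost more than $\delta$. The inner nodes of the excursion lie in no cell of the class, so different excursions are arc-disjoint.

The number of arcs of $C$ that enter a cell of the class is therefore at most

$$(M+1)\frac{7c(C)}{\varepsilon}+\frac{c(C)}{\delta}=O(k/\varepsilon^2)\,c(C).\tag{16}$$

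*Step 6: the numbering.* List the cells of all the classes in any order. Number the nodes cell by cell, following a topological order of $H$ in each cell and skipping nodes that already have a number. The nodes in no cell, none of which is in $W$, come last.

Let $(i,j)\in B_\sigma(W)$. One of its ends is in a cell and $\sigma(j)<\sigma(i)$, so $j$ is in a cell. Let $Q$ be the first cell containing $j$. If $i\notin Q$, the arc enters $Q$. If $i\in Q$, both ends were numbered with $Q$, so the arc is not in $H$ and costs more than $\delta$.

Summing (16) over the classes, a circuit as in Step 5 has

$$O(\ell k/\varepsilon^2)\,c(C)=O(\ell^5k)\,c(C)$$

arcs in $B_\sigma(W)$.

Finally, let $C$ be any circuit that meets $W$. Replace each maximal run of nodes outside $W$ by its first node to obtain $C_1$, and by its last node to obtain $C_2$. Both circuits are as in Step 5 and cost at most $c(C)$. Every arc of $C$ with an end in $W$ belongs to $C_1$ or $C_2$, which completes the proof. □

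The linear dependence on $\mathrm{AP}$ is necessary. Divide the costs of Section 3.3 by $L$ and take $W=V$. Then $\mathrm{AP}=O(L)$, and every numbering admits a zigzag of cost at most 2 with $\Omega(L)$ backward arcs.

### 4.4 Combining the two numberings

**Proposition 11.** *For every metric instance with $p\ge p'$, one can find in polynomial time a numbering $\sigma$ such that*

$$\mathrm{SP}=O\big(\min\{\sqrt p,\,n^{1/3}\}\log^{5/2}n\big)\cdot\mathrm{LP}_\sigma.$$

*This holds even if only constraints (1)–(3) and (6) are kept in the relaxation.*

*Proof.* For $t=1,\dots,2p$, let $T_t=\rho_{(2p-t+1)}$. If all these values are zero, Proposition 2 shows that any numbering will do.

Fix $t$ with $T_t>0$. Let $W$ consist of all nodes except the $2p-t$ with the smallest values $\rho_i$. Under any numbering, Proposition 7 gives $x(B_\sigma(W))\ge t/2$ for every feasible $x$. After the costs are divided by $T_t$, Propositions 9 and 10 apply to $W$.

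The numbering of Proposition 9, with $\delta=t/(16n\ell^2)$, gives

$$\frac t2\le\frac t4+\frac{16n\ell^2}{t}\cdot\frac{c(x)}{T_t},\qquad\text{so that}\qquad T_t\le\frac{64n\ell^2}{t^2}\,c(x).$$

For the numbering of Proposition 10, decompose $x$ into circuits and use $\mathrm{AP}\le c(x)$. This gives

$$\frac t2=O(\ell^5)\left(\frac{c(x)}{T_t}\right)^2,\qquad\text{so that}\qquad T_t=O\!\left(\frac{\ell^{5/2}}{\sqrt t}\right)c(x).$$

Over all $t$ we obtain at most $4p$ numberings. Solve the compact LP given by (1)–(3) and (6) for each of them. Let $\sigma$ be one with the largest value, and call that value $Z$. Then $\mathrm{AP}\le Z\le\mathrm{LP}_\sigma$, and

$$T_t=O(\ell^{5/2}Z)\cdot\min\{t^{-1/2},\,n/t^2\}\qquad\forall t.$$

The first term of the minimum sums to $O(\sqrt p)$ over $t\le2p$. Using the first term for $t\le n^{2/3}$ and the second for $t>n^{2/3}$ gives a sum of $O(n^{1/3})$. The result now follows from Proposition 2, which states that $\mathrm{SP}\le\mathrm{AP}+\sum_tT_t$. □

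The instances of Proposition 6 have $\sqrt p=\Theta(n^{1/3})$. Neither the exponent of $p$ nor that of $n$ in Proposition 11 can therefore be lowered.

## 5 Conclusions

This paper determined how much the node numbering can contribute to the PQR formulation in the worst case, for metric costs and $p\ge p'$. Relative to the set partitioning bound, the loss is of order $n$ for a random numbering and of order $n^{1/3}$, up to a polylogarithmic factor, for the best one. The variable fixing (6) already attains this exponent. Adding the multi-cut inequalities, their extension (8) to sets of depots, and the x-v constraints does not improve it. The three-index model PQRz$^+$ has no such loss, so its closeness to PQR on the published benchmark instances does not hold in general.

Three questions remain open. The first is whether the logarithmic factor in Proposition 11 is needed. The second is the effect of the numbering when $p<p'$. The third is whether cost-based numberings reduce branch-and-cut times in practice, which we have not tested.
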